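\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Dimension Count Shows That Successor Features\\ Encode Bisimulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement-learning agent that compresses its inputs has to decide which inputs may be treated alike.
Lehnert and Littman showed that successor features provide a test:
If a one-hot state representation predicts one-step rewards and its own successor features under a single policy, then it merges only bisimilar states, and it passes the same test under every other policy on the latent states.
Their proof averages the task into an auxiliary latent model and uses the spectrum of this model to invert a successor matrix.
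This article gives a proof that needs neither step.
The fixed-point equation itself shows that the successor features of the latent states are linearly independent, and bisimilarity follows by comparing coefficients.
The proof covers arbitrary state spaces and uses no lemmas.
A quantitative form of the same argument sharpens the accompanying error bound for real-valued representations.
\end{abstract}

\section{Introduction}

Which details of its input can a Reinforcement Learning (RL) agent afford to ignore?
A warehouse robot, for instance, may disregard the colour of the floor, because the colour affects neither its rewards nor where it moves next.
Bisimulation~\citep{givan2003} makes this criterion precise in terms of one-step rewards and transition probabilities.
Successor Features (SFs)~\citep{dayan1993,barreto2017} appear to be a much coarser statistic, because they sum over all future time steps and depend on a policy.

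The main theorem of \citet[Theorem~2]{lehnert2020} states that SFs nevertheless identify bisimulations.
It is the formal link between learning SFs and model-based RL.
The original proof introduces a weighting function on each set of merged states, establishes three lemmas, and reduces the claim to a separate theorem about one-step models.
This article takes a direct route.
Transition probabilities occur in the SF fixed-point equation as the coefficients of a linear combination, so it suffices to show that the combined vectors are linearly independent.
Their independence is read off from the same equation.

Sections~\ref{sec:rep} and~\ref{sec:sf} define bisimulations and SF models.
Section~\ref{sec:results} states the theorem and its approximate counterpart, and Section~\ref{sec:discussion} compares the argument with earlier work.
Appendix~\ref{app:proofs} contains the complete proofs.

\section{State Representations and Bisimulation}\label{sec:rep}

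Consider a Markov Decision Process (MDP) $\langle \mathcal{S},\mathcal{A},p,r,\gamma\rangle$ with an arbitrary measurable state space $\mathcal{S}$, a finite action space $\mathcal{A}$, a transition kernel $p(\cdot \mid s,a)$, a bounded measurable reward function, and a discount factor $\gamma\in(0,1)$.
The expected one-step reward is written $r(s,a)=\mathbb{E}_p[r(s,a,s')\mid s,a]$.

A \emph{state representation} is a measurable map $\phi:\mathcal{S}\to\mathbb{R}^n$, and its value at $s$ is the column vector $\bm{\phi}_s$.
It is \emph{one-hot} if all its values are among the standard basis vectors $\bm{e}_1,\dots,\bm{e}_n$.
A one-hot representation divides the state space into the \emph{blocks}
\[
B_i=\{s\in\mathcal{S} : \bm{\phi}_s=\bm{e}_i\}.
\]
Some basis vectors may be unused.
We number the coordinates so that the non-empty blocks are $B_1,\dots,B_k$, where $k\le n$.

A policy is \emph{abstract} if its action probabilities depend on the state $s$ only through $\bm{\phi}_s$, and $\Pi_\phi$ is the set of these policies.
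For a one-hot representation, $\pi(i,a)$ is the probability of selecting action $a$ in block $B_i$.

\begin{defn}[Bisimulation]\label{def:bisim}
An equivalence relation $\sim$ on $\mathcal{S}$ with measurable classes is a bisimulation if $s\sim\tilde s$ implies
\begin{equation}
r(s,a)=r(\tilde s,a)\quad\text{and}\quad p(B\mid s,a)=p(B\mid\tilde s,a) \label{eq:bisim}
\end{equation}
for every action $a$ and every class $B$.
Two states are bisimilar if some bisimulation relates them.
\end{defn}

\section{Successor Feature Models}\label{sec:sf}

The SF of a state and action under a policy $\pi$ is the expected discounted sum of the features encountered from there on:
\[
\bm{\psi}^\pi(s,a)=\mathbb{E}_{p,\pi}\Big[\sum_{t=1}^\infty\gamma^{t-1}\bm{\phi}_{s_t}\,\Big|\,s_1=s,\ a_1=a\Big].
\]
\citet{lehnert2020} ask that this vector and the one-step reward both be linear functions of $\bm{\phi}_s$.

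\begin{defn}[Linear Successor Feature Model (LSFM)]
An LSFM is a family $\{\bm{F}_a,\bm{w}_a\}_{a\in\mathcal{A}}$ of $n\times n$ matrices and $n$-dimensional vectors.
We call it exact for $\phi$ and $\pi$ if, for all states $s$ and actions $a$,
\begin{align}
\bm{\phi}_s^\top\bm{w}_a&=r(s,a),\label{eq:reward}\\
\bm{\phi}_s^\top\bm{F}_a&=\bm{\phi}_s^\top+\gamma\,\mathbb{E}_{p,\pi}\big[\bm{\phi}_{s'}^\top\bm{F}_{a'}\,\big|\,s,a\big],\label{eq:sf}
\end{align}
where $s'$ is drawn from $p(\cdot\mid s,a)$ and $a'$ is selected by $\pi$ at $s'$.
\end{defn}

\section{Connections to One-Step Models}\label{sec:results}

We first treat exact models on one-hot representations.
Subsequently, we allow real-valued representations and prediction errors.

\subsection{Recovering Bisimulation Relations}

Averaging the predictions of an LSFM over the policy's actions gives one SF vector for each of the $k$ blocks.
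By Equation~\eqref{eq:sf}, subtracting the discounted expected next SF from the current SF leaves the current feature vector.
The $k$ SF vectors therefore generate $k$ different one-hot vectors, which is possible only if they are linearly independent.
Consequently, no two distributions over next blocks lead to the same SF prediction.
This is the reason for the following theorem.

\begin{thm}[{\citealp[Theorem~2]{lehnert2020}}]\label{thm:main}
Let $\phi:\mathcal{S}\to\{\bm{e}_1,\dots,\bm{e}_n\}$ be a state representation, and suppose that an LSFM $\{\bm{F}_a,\bm{w}_a\}_{a\in\mathcal{A}}$ is exact for $\phi$ and one policy $\pi\in\Pi_\phi$.
\begin{enumerate}
\item[(i)] The non-empty blocks of $\phi$ are the classes of a bisimulation. In particular, $s$ and $\tilde s$ are bisimilar whenever $\bm{\phi}_s=\bm{\phi}_{\tilde s}$.
\item[(ii)] For every policy $\tilde\pi\in\Pi_\phi$, there is an LSFM $\{\tilde{\bm{F}}_a,\bm{w}_a\}_{a\in\mathcal{A}}$ that is exact for $\phi$ and $\tilde\pi$.
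\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}.
The policy $\pi$ may be deterministic, and the blocks may be uncountable.

Two conventions that are implicit in the original statement are explicit here, and both are necessary.
First, $\gamma$ is positive: For $\gamma=0$, the matrices $\bm{F}_a=\bm{I}$ solve Equation~\eqref{eq:sf} for every representation.
Second, an LSFM is defined relative to a policy, so in part~(ii) the matrices change with the policy while the representation stays fixed.
Remark~\ref{rem:policy} shows that the matrices cannot be kept.

\subsection{Approximate Successor Feature Models}

Now let $\phi:\mathcal{S}\to\mathbb{R}^n$ be any representation with $N=\sup_s\|\bm{\phi}_s\|<\infty$.
A Linear Action Model (LAM)~\citep{sutton2008} uses $n\times n$ matrices $\bm{M}_a$ to predict the next feature vector.
Following \citet{lehnert2020}, we compare a LAM with an LSFM for the uniformly random policy.
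Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and a bar denotes the uniform average over actions, as in $\overline{\bm{F}}=|\mathcal{A}|^{-1}\sum_a\bm{F}_a$.
Define
\begin{align*}
\varepsilon_p&=\sup_{s,a}\big\|\mathbb{E}_p[\bm{\phi}_{s'}^\top\mid s,a]-\bm{\phi}_s^\top\bm{M}_a\big\|,
& M&=\max_a\|\bm{M}_a\|,\\
\varepsilon_\psi&=\sup_{s,a}\big\|\bm{\phi}_s^\top+\gamma\,\mathbb{E}_p[\bm{\phi}_{s'}^\top\mid s,a]\,\overline{\bm{F}}-\bm{\phi}_s^\top\bm{F}_a\big\|,
& \Delta&=\max_a\|\bm{I}+\gamma\bm{M}_a\overline{\bm{F}}-\bm{F}_a\|.
\end{align*}
In this setting, a lower bound on the smallest singular value of $\overline{\bm{F}}$ takes the place of linear independence.

\begin{thm}\label{thm:approx}
For every bounded state representation, every LSFM, and every LAM,
\begin{equation}
\varepsilon_p\le\frac{1+\gamma M}{\gamma}\,\varepsilon_\psi+\frac{1+\gamma+2\gamma M}{\gamma}\,N\Delta. \label{eq:approx}
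\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:approx}.
Lemma~1 of \citet{lehnert2020} is the same bound with $(1+\gamma)(1+\gamma M)/(1-\gamma M)$ in place of $1+\gamma+2\gamma M$, and its derivation requires $\gamma M<1$.
In that range,
\[
(1+\gamma)\,\frac{1+\gamma M}{1-\gamma M}\ \ge\ (1+\gamma)(1+2\gamma M)\ \ge\ 1+\gamma+2\gamma M,
\]
so Theorem~\ref{thm:approx} implies the earlier bound.
It also applies when $\gamma M\ge1$.
This case is common: A deterministic latent transition matrix has norm $\sqrt n$, which exceeds $1/\gamma$ already for $\gamma=0.9$ and $n=2$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} is due to Lehnert and Littman, and only its proof is a contribution of this article.
Part~(i) first appeared for finite MDPs and exploratory policies~\citep[Proposition~1]{lehnert2018} and later in full generality~\citep{lehnert2020}.
Both papers work with weighting functions in the sense of \citet{li2006}, and we know of no published proof of the theorem by another method.
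The idea of recovering transitions by inverting the policy-averaged matrix $\bm{F}^\pi$ is also theirs.
When all blocks are non-empty, its invertibility is the linear independence used here.

The difference lies in how this property is obtained (Table~\ref{tab:comparison}).
\citet{lehnert2020} construct a latent model before knowing that the blocks have well-defined transition probabilities.
They must therefore choose a probability measure on every block, average the transitions into stochastic matrices, show that the LSFM is the successor representation of the averaged model, invert it using a spectral bound, and finally show that the averaging changed nothing.
In the present proof, independence is a consequence of the hypothesis alone, and none of these steps arises.
The proof of part~(i) does not even use that $\gamma<1$ or that transition probabilities are non-negative, the two facts on which the spectral bound rests.
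Latent transition probabilities enter only in part~(ii), after they are known to be well defined.
That part is the usual geometric series for the successor representation~\citep{dayan1993}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{3.3cm} p{6.3cm} p{4.2cm}}
\hline
Step & \citet{lehnert2020} & This article\\
\hline\hline
Auxiliary model & Weighting function and averaged transition matrices (Definition~5, Lemmas~2 and~3) & None\\ \hline
Linear independence & Eigenvalues of a stochastic matrix and a determinant estimate (Lemma~4) & $k$ vectors span $k$ dimensions\\ \hline
Bisimilarity & Reduction to a LAM, followed by their Theorem~1 & Comparing coefficients\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}(i).}
\label{tab:comparison}
\end{table}

The dimension count is standard linear algebra.
It is the argument by which an invertible operator and its inverse have the same finite-dimensional invariant subspaces.
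In RL, \citet{lelan2023} use this correspondence to pass between the successor representation and the transition matrix of a fixed policy.
Recently, \citet{cote2026} stated, for a finite MDP and a fixed policy, that SFs lie in the span of the features exactly when this span is invariant under the transition matrix.
They derive the direction from invariance to SFs.
They also note that an invariant state basis must be invariant under each separate action if it is to represent action values.
For a single action, the transition condition in Equation~\eqref{eq:bisim} is the lumpability criterion of \citet{kemeny1960}.
The proofs below use none of these results.

\section{Conclusion}

An exact LSFM on a one-hot representation assigns linearly independent SF vectors to the latent states, and transition probabilities are coordinates with respect to these vectors.
This observation proves that LSFMs encode bisimulations without constructing an intermediate model.
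Its quantitative form bounds the one-step transition error of real-valued representations with no restriction on the norm of the transition model.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Bisimulation Theorem}\label{app:main}

Throughout, the indices $i$ and $j$ range over $1,\dots,k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\bm{g}_j=\sum_a\pi(j,a)\,\bm{F}_a^\top\bm{e}_j$.
Transposed and written out, Equation~\eqref{eq:sf} says that
\begin{equation}
\bm{F}_a^\top\bm{e}_i=\bm{e}_i+\gamma\sum_j p(B_j\mid s,a)\,\bm{g}_j
\qquad\text{for all $i$, all $s\in B_i$, and all $a$.} \label{eq:key}
\end{equation}
Fix $s\in B_i$ and average over $a$ with the weights $\pi(i,a)$.
The left side becomes $\bm{g}_i$, so $\bm{e}_i$ is a linear combination of $\bm{g}_1,\dots,\bm{g}_k$.
The span of these $k$ vectors thus contains $\bm{e}_1,\dots,\bm{e}_k$, and hence they are linearly independent.
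Because $\gamma\neq0$, the coefficients $p(B_j\mid s,a)$ in Equation~\eqref{eq:key} are then determined by the vector $\bm{F}_a^\top\bm{e}_i-\bm{e}_i$, and so they are the same for all $s\in B_i$.
So is the reward $r(s,a)=\bm{e}_i^\top\bm{w}_a$.
These are the two conditions in Equation~\eqref{eq:bisim}.

\medskip
(ii) Write $p_a(i,j)$ for the common value of $p(B_j\mid s,a)$ on $B_i$.
The $k\times k$ matrix $\bm{Q}(i,j)=\sum_a\tilde\pi(i,a)\,p_a(i,j)$ is stochastic, so we can define
\[
\tilde{\bm{g}}_i=\sum_{t=0}^\infty\gamma^t\sum_j\bm{Q}^t(i,j)\,\bm{e}_j
\qquad\text{and}\qquad
\tilde{\bm{F}}_a^\top\bm{e}_i=\bm{e}_i+\gamma\sum_j p_a(i,j)\,\tilde{\bm{g}}_j,
\]
with the last $n-k$ rows of $\tilde{\bm{F}}_a$ set to zero.
Then
\[
\sum_a\tilde\pi(i,a)\,\tilde{\bm{F}}_a^\top\bm{e}_i=\bm{e}_i+\gamma\sum_j\bm{Q}(i,j)\,\tilde{\bm{g}}_j=\tilde{\bm{g}}_i,
\]
so the definition of $\tilde{\bm{F}}_a$ is Equation~\eqref{eq:key} for the policy $\tilde\pi$.
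Equation~\eqref{eq:reward} does not involve the policy.
\end{proof}

The following two remarks concern only the wording of the theorem.

\begin{rem}[The matrices depend on the policy]\label{rem:policy}
Let $\mathcal{S}=\mathcal{A}=\{1,2\}$ and $\bm{\phi}_s=\bm{e}_s$.
Let all rewards be zero, and let action $a$ always lead to state $a$.
If the policy always selects action~1, then Equation~\eqref{eq:key} forces $\bm{F}_1^\top\bm{e}_1=\bm{e}_1/(1-\gamma)$.
If it always selects action~2, then the equation forces $\bm{F}_1^\top\bm{e}_1=(1+\gamma)\bm{e}_1+\gamma^2\bm{e}_2/(1-\gamma)$.
Each policy has an exact LSFM, but no LSFM is exact for both.
\end{rem}

\begin{rem}[The definition of bisimilarity]
\citet[Definition~4]{lehnert2020} write ``if and only if'' where Definition~\ref{def:bisim} has ``implies''.
States in the same block are bisimilar under that reading as well.
Start from the blocks and repeatedly merge two classes whose states satisfy Equation~\eqref{eq:bisim} with each other.
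Each merge yields a bisimulation, because the probability of entering the merged class is the sum of the probabilities of entering its two parts.
After at most $k-1$ merges no such pair remains, and the implication is an equivalence.
\end{rem}

\subsection{Bound on the Transition Error}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\bm{D}_a=\bm{I}+\gamma\bm{M}_a\overline{\bm{F}}-\bm{F}_a$.
Averaging over actions gives
\[
\bm{I}=\overline{\bm{F}}-\gamma\,\overline{\bm{M}}\,\overline{\bm{F}}+\overline{\bm{D}},
\qquad\text{where }\|\overline{\bm{M}}\|\le M\text{ and }\|\overline{\bm{D}}\|\le\Delta.
\]
Let $\sigma$ be the smallest singular value of $\overline{\bm{F}}$.
Applying this identity to a unit vector $\bm{x}$ with $\|\overline{\bm{F}}\bm{x}\|=\sigma$ and taking norms yields
\begin{equation}
1\le(1+\gamma M)\,\sigma+\Delta. \label{eq:sigma}
\end{equation}
Fix $s$ and $a$, and let $\bm{u}^\top=\mathbb{E}_p[\bm{\phi}_{s'}^\top\mid s,a]-\bm{\phi}_s^\top\bm{M}_a$, so that $\|\bm{u}\|\le(1+M)N$.
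The vector inside the norm that defines $\varepsilon_\psi$ equals $\gamma\,\bm{u}^\top\overline{\bm{F}}+\bm{\phi}_s^\top\bm{D}_a$.
A square matrix and its transpose have the same singular values, and therefore
\[
\gamma\sigma\|\bm{u}\|\le\gamma\|\bm{u}^\top\overline{\bm{F}}\|\le\varepsilon_\psi+N\Delta.
\]
Multiplying Inequality~\eqref{eq:sigma} by $\gamma\|\bm{u}\|$ now gives
\[
\gamma\|\bm{u}\|\le(1+\gamma M)(\varepsilon_\psi+N\Delta)+\gamma(1+M)N\Delta
=(1+\gamma M)\,\varepsilon_\psi+(1+\gamma+2\gamma M)\,N\Delta.
\]
Dividing by $\gamma$ and taking the supremum over $s$ and $a$ proves Inequality~\eqref{eq:approx}.
\end{proof}

\end{document}
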